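# THE EXACT MINIMAX ERROR OF BINARY LINEAR DISCRIMINANT ANALYSIS WITH SPARSE AND DENSE SIGNALS WHEN $p/n\to\gamma>1$

Claude

*Autonomous unpublished manuscript*

*Abstract:* The SD-LDA classifier of Wang, Ren and Mai (2025) allows a discriminant direction with a few large entries and many small ones. It performs well in simulations with $p>n$, where its theory gives no guarantee. We determine how well any classifier can do there. For two equally likely Gaussian classes, with $p/n\to\gamma\in(1,\infty)$ and $s$ sparse signals satisfying $s\log(ep/s)=o(n)$, we find the limit of the minimax misclassification error. The signal strengths are fixed, and the unknown covariance of the dense predictors given the sparse ones has eigenvalues in $[1/\kappa,1]$. The limit is determined by a concave program, which reduces to a quadratic equation up to an explicit signal threshold. In the absence of sparse signals, this threshold is sharp for SD-LDA. Up to it, suitably tuned SD-LDA is asymptotically minimax, constant included. Above it, no tuning is minimax, but a combination of ridge directions is. We also find the limit when $\gamma<1$ and $\kappa$ exceeds an explicit bound.

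*Key words and phrases:* Linear discriminant analysis, minimax lower bound, phase transition, proportional asymptotics, ridge regularization.

## 1. Introduction

Most of the theory for high-dimensional linear discriminant analysis (LDA) concerns a sparse discriminant direction, for which the minimax rates are known (Cai and Zhang, 2019). Following the lava estimator of Chernozhukov et al. (2017), Wang et al. (2025) let the direction be the sum of a sparse and a dense vector. Their method, SD-LDA, penalizes the two parts separately. With $p$ predictors and $n$ observations, they bounded its estimation error by $\sqrt{p\log p/n}$, assuming bounded eigenvalues and bounded mean differences.

This bound is informative only when $p$ is much smaller than $n$. Yet SD-LDA does well in their simulations, which have $p=5n$, and they suggested that the restriction might be an artifact of the proof. Two questions follow. What is the smallest error that can be guaranteed when $p$ is a multiple of $n$? Does SD-LDA attain it?

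We answer the first question for two equally likely classes, fixed signal strengths and $p/n\to\gamma>1$. Let $D_0^2$ be the squared Mahalanobis distance carried by $s$ predictors, where $s\log(ep/s)=o(n)$, and let the other predictors add $D_1^2$. Suppose that the covariance of the latter given the former has eigenvalues in $[1/\kappa,1]$. We show that the minimax error converges to
$$
\Phi\Big(-\tfrac12\sqrt{D_0^2+e^*D_1^2}\Big).
$$
Thus all of the sparse signal can be used, but only a fraction $e^*<1$ of the dense signal. When $\rho=D_1^2/(4+D_0^2)$ is at most an explicit threshold, this fraction is the positive root of
$$
(\kappa-1)^2e^2+\{\gamma\kappa^2-(\kappa-1)^2+\rho\}e-\rho=0. \tag{1.1}
$$

We answer the second question when there are no sparse signals. Our covariance condition is then the eigenvalue condition of Wang et al. (2025). SD-LDA can be tuned to be asymptotically minimax if and only if $\rho$ is at most the same threshold.

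The closest earlier results evaluate particular rules. The limiting errors of Fisher's rule and of the nearest centroid rule are due to Deev and Raudys; see Raudys and Young (2004). Bickel and Levina (2004) found the worst-case error of the independence rule under a bound on the condition number. Dobriban and Wager (2018) and Wang and Jiang (2018) found the limiting error of the ridge rule of Friedman (1989). Serdobolskii (2008) optimized over mixtures of ridge inverses, which we also use. Dicker (2016) proved that ridge regression is asymptotically minimax over spheres when the design covariance is known. For an unknown covariance and $p>n$, Kong and Valiant (2018), Hong et al. (2026) and Lu (2026) study the estimation of scalar functionals. To our knowledge, no earlier lower bound over all classifiers gives the exact cost of an unknown covariance matrix in the present regime.

The main step is that lower bound. It is a known device to hide a mean difference by lowering the variance along it (Verzelen and Arias-Castro, 2017). To get the exact constant, we construct a prior on low-rank perturbations of the precision matrix whose posterior is exactly Gaussian. Its Bayes classifier is asymptotically a positive combination of ridge rules. Among all covariances with a given signal spectrum, such combinations do worst at these low-rank perturbations, and so the upper and lower bounds meet.

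Section 2 describes the model and a classifier. Section 3 states the results, Section 4 evaluates them numerically, and Section 5 discusses their limits. All proofs are in the supplementary materials that follow.

## 2. Methodology

### 2.1 Background

Let $Y=\pm1$ with equal probabilities, and let $X\mid Y=\pm1\sim N(\mu_\pm,\Sigma)$ in $\mathbb R^p$. Write $\Delta=\mu_+-\mu_-$ and $\theta^*=\Sigma^{-1}\Delta$. The Bayes error is $\Phi(-D/2)$, where $D^2=\Delta^T\Sigma^{-1}\Delta$.

We observe $n$ independent copies of $(Y,X)$. Let $\hat\mu_\pm$ be the class averages, $\hat\Delta$ their difference and $\hat\Sigma$ the pooled sample covariance. SD-LDA takes $\hat\theta=\hat\beta+\hat\delta$, where $(\hat\beta,\hat\delta)$ minimizes
$$
\tfrac12(\beta+\delta)^T\hat\Sigma(\beta+\delta)-\hat\Delta^T(\beta+\delta)+\lambda_1\|\delta\|_1+\lambda_2\|\beta\|_2^2. \tag{2.1}
$$
It predicts the sign of $\hat\theta^T\{X-(\hat\mu_++\hat\mu_-)/2\}$. For $\lambda_1=\infty$, the solution is the ridge direction $(\hat\Sigma+2\lambda_2I)^{-1}\hat\Delta$.

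Every minimizer of (2.1) satisfies
$$
\hat\theta_j\,(\hat\Delta-\hat\Sigma\hat\theta)_j\ge0,\qquad j=1,\dots,p, \tag{2.2}
$$
because the optimality conditions make the left side equal to $2\lambda_2\hat\beta_j^2+\lambda_1|\hat\delta_j|$. Stationary points of the same quadratic loss with a lasso, elastic net, SCAD or MCP penalty also satisfy (2.2).

### 2.2 The Strengths of the Sparse and Dense Signals

Let $J$ index the sparse signals, and let $K$ be its complement. Define
$$
\Gamma=\Sigma_{KK}-\Sigma_{KJ}\Sigma_{JJ}^{-1}\Sigma_{JK},\qquad d=\Delta_K-\Sigma_{KJ}\Sigma_{JJ}^{-1}\Delta_J .
$$
These are the covariance and the mean difference of $X_K$ given $X_J$. The dense coefficients are $\theta_K^*=\Gamma^{-1}d$. As in Rao's test for additional information (Rao, 1973), we have $D^2=\Delta_J^T\Sigma_{JJ}^{-1}\Delta_J+d^T\Gamma^{-1}d$. More generally, for any $v\neq0$, the features $(X_J,v^TX_K)$ follow an LDA model with squared Mahalanobis distance
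$$
\Delta_J^T\Sigma_{JJ}^{-1}\Delta_J+\frac{(v^Td)^2}{v^T\Gamma v}. \tag{2.3}
$$

Let $\mathcal M$ be the set of models for which some $J$ with $|J|\le s$ satisfies
$$
\kappa^{-1}I\preceq\Gamma\preceq I,\qquad \Delta_J^T\Sigma_{JJ}^{-1}\Delta_J=D_0^2,\qquad d^T\Gamma^{-1}d\ge D_1^2. \tag{2.4}
$$
We study the minimax error
$$
R_n=\inf_{\hat Y}\sup_{\mathcal M}\Pr(\hat Y\ne Y).
$$
The infimum is over all classifiers, and the probability covers both the sample and the new observation.

Wang et al. (2025) assume that $\|\Sigma\|\le u$ and $\|\Sigma^{-1}\|\le U$. After rescaling, this reads $\kappa^{-1}I\preceq\Sigma\preceq I$ with $\kappa=uU$. It implies the first condition in (2.4), since $\Gamma^{-1}$ is a block of $\Sigma^{-1}$. The two conditions coincide when $s=0$.

**Example 1.** Suppose that $\Sigma$ and $J$ are known, $|J|=o(p)$, $d^T\Gamma^{-1}d=D_1^2$ and $p/n\to\gamma$. Take $v=\Gamma^{-1}(\hat\Delta_K-\Sigma_{KJ}\Sigma_{JJ}^{-1}\hat\Delta_J)$. The last term of (2.3) then converges to $D_1^4/(D_1^2+4\gamma)$, which involves neither $\kappa$ nor $D_0$. Both will matter once $\Sigma$ is unknown.

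### 2.3 Estimation

Put $k_n=\lceil n^{1/4}\rceil$ and $b_n=s\log(ep/s)+k_n^2$, where the first term is zero if $s=0$. Set aside $\lceil\sqrt{nb_n}\rceil$ observations for validation, and compute $\hat\Delta$ and $\hat\Sigma$ from the others.

For each $J$ with $|J|\le s$, let $\hat\Gamma$ and $\hat d$ be the plug-in versions of $\Gamma$ and $d$. Form the features
$$
X_J\quad\text{and}\quad X_K^T(I+\tau\hat\Gamma)^{-1}\hat d,\qquad \tau\in\{0,1/k_n,2/k_n,\dots,k_n\}. \tag{2.5}
$$
Among all such $J$ and all affine classifiers based on (2.5), choose one with the fewest validation errors.

We call this the *path classifier*, as it combines directions along the ridge path. The value $\tau=0$ gives the nearest centroid direction. The classifier does not use $\kappa$, $D_0$ or $D_1$.

## 3. Theory

We work under the following assumptions.

(C1) $p/n\to\gamma\in(0,\infty)$ and $s\log(ep/s)=o(n)$.

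(C2) The constants $\kappa>1$, $D_0\ge0$ and $D_1>0$ are fixed, and $s\ge1$ if $D_0>0$.

Write
$$
\rho=\frac{D_1^2}{4+D_0^2},\qquad \nu=\frac\gamma\rho,\qquad \ell=\frac1\kappa,\qquad a=1-\ell,\qquad \mathcal R(e)=\Phi\Big(-\tfrac12\sqrt{D_0^2+eD_1^2}\Big).
$$
Let $h_r(\sigma)=\sigma/(1-r+r\sigma)$. For a finite measure $\omega$, define
$$
F(\omega,\sigma)=2\int h_r(\sigma)\,d\omega(r)-\iint\frac{h_r(\sigma)h_{r'}(\sigma)+\nu}{1-\gamma rr'}\,d\omega(r)\,d\omega(r'). \tag{3.1}
$$
Here $r$ indexes the ridge path, with $r=0$ for the nearest centroid direction. The measure $\omega$ gives the weights along the path, and $\sigma$ is an eigenvalue of $\Gamma$ that carries signal.

**Theorem 1.** *Assume (C1), (C2) and $\gamma>1$. Then $R_n\to\mathcal R(e^*)$, where*
$$
e^*=\max_\omega\ \min_{\ell\le\sigma\le1}F(\omega,\sigma) \tag{3.2}
$$
*and $\omega$ ranges over the finite nonnegative measures on $[0,1/\gamma]$. The path classifier attains this limit. For a large enough $C=C(\kappa,D_0,D_1)$, the limit is unchanged if the models must also satisfy*
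$$
C^{-1}I\preceq\Sigma\preceq CI,\qquad\|\Delta\|_2\le C,\qquad\max_{j\notin J}|\theta_j^*|\le C\sqrt{\log p/p}. \tag{3.3}
$$

By (3.3), the hardest models have the sparse+dense form and meet the assumptions of Wang et al. (2025). Since $F(\omega,1)\le 2c-(1+\nu)c^2$ when $\omega$ has mass $c$, we have $e^*\le\rho/(\rho+\gamma)<1$. No method approaches the Bayes error uniformly over these models.

We next solve (3.2). Let $\xi^*$ be the unique root in $(0,1)$ of
$$
a(1-\xi)(\gamma-a\xi)=2\ell\xi(\gamma-a^2\xi),
$$
and define the threshold
$$
\rho^*=\frac{(1-\xi^*)(\gamma-a^2\xi^*)}{\ell^2\xi^*}.
$$
For $w\in[0,1]$, let $\xi_w$ be the unique root in $(0,1]$ of
$$
w\ell^2\xi=(1-w+\nu)(1-\xi)(1-a^2\xi/\gamma), \tag{3.4}
$$
and put
$$
\alpha_w=\frac{1-w}{1-w+\nu},\qquad e(w)=w+(1-w)\alpha_w-w\xi_w(1-\ell\alpha_w)^2. \tag{3.5}
$$

**Theorem 2.** *Let $\gamma>1$ and $\kappa>1$. The maximizer $\omega^*$ in (3.2) is unique.*

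*(a) It has a single atom if and only if $\rho\le\rho^*$. In that case, $e^*$ is the positive root of (1.1), and the atom is at $r^*=a(1-e^*)/\gamma$.*

*(b) If $\rho>\rho^*$ and $\gamma\ge2a^2$, then $\omega^*$ has two atoms, one of them at zero, and $e^*=\min_{0\le w\le1}e(w)$.*

Theorem 2 covers all signal strengths and all $\kappa>1$ when $\gamma\ge2$. It has two notable consequences.

First, sparse signals can mask dense ones. The fraction $e^*$ depends on the signals only through $D_1^2/(4+D_0^2)$. As $\kappa\downarrow1$, the attainable squared distance tends to
$$
D_0^2+\frac{D_1^4}{D_1^2+\gamma(4+D_0^2)}.
$$
For large $D_1$, this initially decreases in $D_0$, although the Bayes error improves. The cause is the unknown correlation between $X_J$ and $X_K$, which (2.4) leaves free.

Second, let $\gamma\to\infty$ and $\nu\to0$ in (3.2). Then $e^*\to4\kappa/(1+\kappa)^2$. The upper bound follows by taking $w=1/(1+\ell)$, and the lower bound by placing mass $2/(1+\ell)$ at $r=0$. This is the constant that Bickel and Levina (2004) obtained for the independence rule. In this iterated limit, no classifier improves on it.

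We now turn to SD-LDA itself.

**Theorem 3.** *Assume (C1), (C2), $\gamma>1$ and $s=D_0=0$, so that $\rho=D_1^2/4$.*

*(a) Let $\rho\le\rho^*$, and let $\hat\sigma_1,\dots,\hat\sigma_n$ be the $n$ largest eigenvalues of $\hat\Sigma$. Take $\lambda_1=\infty$, and let $\lambda_2$ solve*
$$
\frac1n\sum_{i=1}^n\frac1{\hat\sigma_i+2\lambda_2}=\frac{r^*}{1-r^*}. \tag{3.6}
$$
*Then the maximum error of SD-LDA over $\mathcal M$ converges to $\mathcal R(e^*)$.*

*(b) Let $\rho>\rho^*$. Consider any classifier that predicts $+1$ when $\hat\theta^TX>\hat c$, where $\hat\theta$ and $\hat c$ are functions of the sample and $\hat\theta$ satisfies (2.2). Then*
$$
\liminf_{n\to\infty}\ \sup_{\mathcal M}\Pr(\hat Y\ne Y)>\mathcal R(e^*).
$$

Part (b) allows arbitrary data-dependent tuning. It also applies to the other penalties listed after (2.2).

Our last result concerns $p<n$.

**Theorem 4.** *Assume (C1), (C2), $\gamma<1$ and $\kappa\ge(1+\rho)/(1-\gamma)$. Then*
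$$
R_n\to\mathcal R\Big(\frac{(1-\gamma)\rho}{\rho+\gamma}\Big),
$$
*and the path classifier attains this limit.*

For $D_0=0$, this is the classical limiting error of Fisher's rule (Raudys and Young, 2004). Regularization therefore gives no worst-case gain once $\kappa\ge(1+D_1^2/4)/(1-\gamma)$.

## 4. Numerical Illustration

Table 1 evaluates (1.1) at $\gamma=5$, the ratio in the simulations of Wang et al. (2025). The entries come from the formula and involve no simulation. The threshold $\rho^*$ is about 40 for $\kappa=2$ and about 51 for $\kappa=4$, so Theorem 2(a) applies throughout.

Table 1: Limiting errors in percent, for $\gamma=5$ and $D_1=4$. The last three columns are minimax errors.

| $D_0$ | Bayes rule | Bayes rule on $X_J$ | $\kappa\downarrow1$ | $\kappa=2$ | $\kappa=4$ |
|---|---|---|---|---|---|
| 0 | 2.3 | 50.0 | 9.1 | 20.3 | 32.3 |
| 2 | 1.3 | 15.9 | 7.2 | 12.0 | 14.6 |

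A moderate uncertainty about the covariance removes most of the guaranteed value of the dense signals. In the second row, they lower the Bayes error from 15.9% to 1.3%, but at $\kappa=4$ no classifier can guarantee less than 14.6%.

## 5. Discussion

For $p/n\to\gamma>1$, we have found the best error guarantee under (2.4). Without sparse signals, we have also found exactly when SD-LDA provides that guarantee.

Several questions remain. When $D_0>0$, the least favorable $\Sigma$ has a bounded condition number, but this may exceed $\kappa$. If all of $\Sigma$ is required to have eigenvalues in $[1/\kappa,1]$, Theorem 1 gives only an upper bound for $D_0>0$. For $\gamma\le1$, we have found the limit only in the range of Theorem 4. Theorem 3(b) shows that there is a gap but does not give its size.

The path classifier searches over subsets and minimizes a zero–one loss, so it establishes attainability without being computationally efficient. Unequal class probabilities and more than two classes are not treated.

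## Supplementary Materials

Section S1 evaluates ridge directions. Sections S2 and S3 prove the upper and lower bounds. Section S4 proves Theorems 1, 2 and 4, and Section S5 proves Theorem 3.

We write $\varepsilon_x$ for the unit mass at $x$. For vectors and matrices, $o(1)$ and $o_P(1)$ refer to the Euclidean and operator norms. Let $\Omega_0$ be the set of finitely supported nonnegative measures on $[0,\min(1,1/\gamma))$. For a probability measure $G$ on $[\ell,1]$, put
$$
\bar e(G)=\sup_{\omega\in\Omega_0}\int F(\omega,\sigma)\,dG(\sigma).
$$
Note that $\bar e(G)\le1$, because $F\le2y-y^2$ with $y=\int h_r(\sigma)\,d\omega(r)$.

### S1. Ridge Directions

Deterministic equivalents of the following kind are standard; see Rubio and Mestre (2011). We prove the version we need.

Let $q/N\to\gamma$. Let the $q\times q$ matrix $\Gamma$, the vector $m$ and the number $\nu_N$ be deterministic, with $0\prec\Gamma\preceq I$ and with $m^T\Gamma^{-1}m$ and $\nu_N$ bounded. Let $z_1,\dots,z_N\sim N(0,\Gamma)$ and $\hat m\sim N(m,\nu_N\Gamma/q)$ be independent, and put $W=N^{-1}\sum_iz_iz_i^T$.

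Let $H$ be the empirical distribution of the eigenvalues of $\Gamma$. Define the signal spectrum $G$ by $\int f\,dG=m^T\Gamma^{-1}f(\Gamma)m$. For $\tau\ge0$, let $\zeta=\zeta(\tau)\ge0$ solve
$$
\zeta+\tau\gamma\int\frac{\zeta\sigma}{1+\zeta\sigma}\,dH(\sigma)=\tau. \tag{S1}
$$
Put $r=\zeta/(1+\zeta)$, $Q_\tau=(I+\tau W)^{-1}$ and $V_\tau=(1+\zeta)Q_\tau\hat m$. Primed quantities correspond to $\tau'$.

**Lemma 1.** *Uniformly for $\tau$ and $\tau'$ in bounded sets,*
$$
\tau\{1-N^{-1}\operatorname{tr}(I-Q_\tau)\}=\zeta+o_P(1),\qquad m^TV_\tau=\int h_r\,dG+o_P(1),
$$
$$
V_\tau^T\Gamma V_{\tau'}=\frac{\int h_rh_{r'}\,dG+\nu_N\int h_rh_{r'}\,dH}{1-\gamma rr'\int h_rh_{r'}\,dH}+o_P(1).
$$

*Proof.* The left side of (S1) has slope at least one in $\zeta$. Hence the root is unique, is Lipschitz in $\tau$, and moves by $o(1)$ when the equation is perturbed by $o(1)$. Since $rh_r(\sigma)=\zeta\sigma/(1+\zeta\sigma)\le1$, for $\tau>0$ the last denominator is at least
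$$
1-\gamma\int rh_r\,dH=\zeta/\tau\ge(1+\gamma\tau)^{-1}.
$$
For $\tau=0$ it equals one. As $\|W\|$ and $\|\hat m\|$ are $O_P(1)$, all the quantities in the lemma are Lipschitz on bounded sets, with $O_P(1)$ constants. We may therefore fix $\tau$ and $\tau'$. Write $Q=Q_\tau$ and $Q'=Q_{\tau'}$.

For unit vectors $u$ and $v$, the forms $u^TQv$ and $u^TQ\Gamma Q'v$ are $O(N^{-1/2})$-Lipschitz functions of $(\Gamma^{-1/2}z_i)_{i\le N}$. This follows from $\|Q\|\le1$ and $\|\tau W^{1/2}Q\|\le\tau^{1/2}$. By the Gaussian Poincaré inequality, they have variance $O(1/N)$. So do the normalized traces below, which are averages of such forms.

Let $z=z_1$, and let $Q_1$ be $Q$ with $z_1$ left out. With $c=(1+\tau z^TQ_1z/N)^{-1}\in(0,1]$,
$$
Qz=cQ_1z,\qquad Q=Q_1-\tau cQ_1zz^TQ_1/N.
$$
In particular, $\mathrm E\|(Q-Q_1)v\|=O(N^{-1/2})$. Put
$$
L=\mathrm E(Q\Gamma Q'),\qquad\vartheta=N^{-1}\operatorname{tr}(\Gamma L),\qquad\bar c=\{1+\tau N^{-1}\operatorname{tr}(\Gamma\,\mathrm EQ)\}^{-1}.
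$$
Conditioning on $z_2,\dots,z_N$ shows that $c-\bar c$ and $z^TQ_1\Gamma Q_1'z/N-\vartheta$ tend to zero in $L^2$. Testing against unit vectors and applying the Cauchy–Schwarz inequality gives
$$
\mathrm E(WQ)=\mathrm E(czz^TQ_1)=\bar c\,\Gamma\,\mathrm EQ+o(1),
$$
$$
\mathrm E(WQ\Gamma Q')=\mathrm E(czz^TQ_1\Gamma Q')=\bar c\,\Gamma L-\tau'\bar c\bar c'\vartheta\,\Gamma\,\mathrm EQ'+o(1).
$$

Now use $Q+\tau WQ=I$. The first identity gives $\mathrm EQ=(I+\tau\bar c\,\Gamma)^{-1}+o(1)$. By the definition of $\bar c$, the number $\tau\bar c$ solves (S1) up to $o(1)$, so $\tau\bar c=\zeta+o(1)$. The second identity gives
$$
L=(1+\zeta\zeta'\vartheta)(I+\zeta\Gamma)^{-1}\Gamma(I+\zeta'\Gamma)^{-1}+o(1).
$$
Multiplying by $\Gamma$ and taking traces yields
$$
1+\zeta\zeta'\vartheta=\Big(1-\gamma rr'\int h_rh_{r'}\,dH\Big)^{-1}+o(1).
$$

Finally, let $A$ be a bounded matrix independent of $\hat m$. Then $m^TA\hat m=m^TAm+o_P(1)$ and $\hat m^TA\hat m=m^TAm+\nu_N\operatorname{tr}(\Gamma A)/q+o_P(1)$. Since $(1+\zeta)\sigma/(1+\zeta\sigma)=h_r(\sigma)$, the lemma follows. ∎

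We use Lemma 1 to evaluate the efficiency of a direction $v$,
$$
\operatorname{eff}(v)=\frac{(m^Tv)^2}{v^T\Gamma v}=\max_c\{2c\,m^Tv-c^2v^T\Gamma v\}. \tag{S2}
$$

### S2. The Upper Bound

**Lemma 2.** *Under (C1) and (C2), the maximum error of the path classifier over $\mathcal M$ is at most*
$$
\mathcal R\Big(\sup_{\omega\in\Omega_0}\min_{\ell\le\sigma\le1}F(\omega,\sigma)\Big)+o(1).
$$

*Proof.* Take any sequence of models in $\mathcal M$, with sets $J$ as in (2.4). Let $n'=n-o(n)$ be the size of the fitting sample, and let $n_\pm$ be its class sizes. Condition on its labels and its values of $X_J$.

The estimates $\hat d$ and $\hat\Gamma$ come from the normal linear regression of $X_K$ on the class and on $X_J$. They are therefore independent. The matrix $(n'-2)\hat\Gamma$ is Wishart with scale $\Gamma$ and $N=n'-2-|J|$ degrees of freedom, and $\hat d\sim N(d,c_n\Gamma)$ with
$$
c_n=\frac1{n_+}+\frac1{n_-}+\frac{\hat\Delta_J^T\hat\Sigma_{JJ}^{-1}\hat\Delta_J}{n'-2}.
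$$
Because $|J|=o(n)$, we have $nc_n\to4+D_0^2$ in probability. Divide $d$ and $\hat d$ by $(d^T\Gamma^{-1}d)^{1/2}$ to get $m$ and $\hat m$. Then Lemma 1 applies with $\nu_N\le\nu+o_P(1)$, and $G$ is a probability measure on $[\ell,1]$.

Fix $\omega=\sum_i\omega_i\varepsilon_{r_i}\in\Omega_0$. By (S1), the value $r_i$ corresponds to
$$
\tau_i=\frac{r_i}{(1-r_i)(1-\gamma r_i\int h_{r_i}\,dH)},
$$
which is bounded. Let $v=\sum_i\omega_iV_{\tau_i}$. Since $0\le h_r\le1$ and $\omega_i\ge0$, replacing each $\int h_rh_{r'}\,dH$ by one can only increase the expression for $v^T\Gamma v$ in Lemma 1. Hence
$$
\operatorname{eff}(v)\ge2m^Tv-v^T\Gamma v\ge\int F(\omega,\sigma)\,dG-o_P(1)\ge\min_\sigma F(\omega,\sigma)-o_P(1). \tag{S3}
$$
Rounding the $\tau_i$ to the grid and replacing $W$ by $\hat\Gamma$ changes $v$ by $o_P(1)$. So, when $\min_\sigma F(\omega,\sigma)\ge0$, formula (2.3) shows that some candidate has error at most $\mathcal R(\min_\sigma F(\omega,\sigma))+o_P(1)$.

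It remains to control the selection. For a class of VC dimension $V$, the expected largest difference between the true error and the empirical error on $n_v$ points is $O(\sqrt{V/n_v})$ (Devroye and Lugosi, 2001). Here $V\le s+k_n^2+2$ for each $J$, and there are at most $(ep/s)^s$ sets $J$. By McDiarmid's inequality and a union bound, the largest difference over all candidates is $O_P(\sqrt{b_n/n_v})=o_P(1)$. Taking expectations and then the supremum over $\omega$ proves the lemma. ∎

### S3. The Lower Bound

Let $G=\sum_{i=1}^kg_i\varepsilon_{\sigma_i}$ be a probability measure with all $\sigma_i\in(\ell,1)$. Define
$$
M_0=\operatorname{diag}(\sigma_i^{-1}-1),\qquad b_i=\{g_i/(1-\sigma_i)\}^{1/2},
$$
$$
\Lambda=\gamma M_0^{-1}-(I+M_0)^{-1}+\rho(I+M_0)^{-1}bb^T(I+M_0)^{-1}. \tag{S4}
$$
Call $G$ *admissible* if $\Lambda\succ0$. When $\gamma>1$, every such $G$ is admissible, and $\Lambda\succeq(\gamma-1)\ell I$.

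**Lemma 3.** *Under (C1) and (C2), $\liminf R_n\ge\mathcal R(\bar e(G))$ for every admissible $G$. This remains true under the restrictions (3.3).*

*Proof.* We construct a prior under which $d^T\Gamma^{-1}d\to D_1^2$ in probability, and under which the other requirements hold with probability tending to one. We show that its Bayes error is at least $\mathcal R(\bar e(G))-o(1)$.

This suffices, because we may apply it with a slightly larger $D_1$ and pass to the limit. Increasing $D_1$ preserves admissibility. Moreover, $\bar e(G)$ is finite and convex in $\nu>0$, and hence continuous in $\nu$.

*Step 1: a more informative experiment.* If $D_0>0$, take $J=\{1\}$ and $X_1\mid Y\sim N(D_0Y/2,1)$. If $D_0=0$, take $J=\emptyset$ and omit all terms in $X_1$ below. Let $q=p-|J|$, and set
$$
S=\frac{D_1}2\Big(Y-\frac{2D_0}{4+D_0^2}X_1\Big),\qquad X_K\mid Y,X_J\sim N(Sm,\Gamma).
$$
This is an LDA model with $d=D_1m$, and $\mathrm ES^2=\rho$.

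Put $\rho_n=\rho+n^{-1/4}$. Suppose that, in place of the sample, we observe $\hat m\sim N(m,\Gamma/(n\rho_n))$ and an independent $n\times q$ matrix $Z$ with independent $N(0,\Gamma)$ rows. We can draw the $n$ labels and the values of $X_J$ ourselves, and form the vector $\mathbf S$ of the values of $S$. With probability tending to one, $\|\mathbf S\|^2\le n\rho_n$. On that event,
$$
\mathbf S\hat m^T+\{I-\mathbf S\mathbf S^T/(n\rho_n)\}^{1/2}Z \tag{S5}
$$
has exactly the conditional distribution of the sample matrix of $X_K$. It is therefore enough to bound the Bayes error given $(\hat m,Z)$. Write $W=Z^TZ/n$.

*Step 2: the prior.* For $B\in\mathbb R^{q\times k}$, set
$$
\Gamma=(I+BB^T)^{-1},\qquad m=\Gamma Bb,\qquad M=B^TB,\qquad P=I-(I+M)^{-1}.
$$
The eigenvalues of $\Gamma$ are those of $I-P$, together with $q-k$ ones. Also, $m^T\Gamma^{-1}f(\Gamma)m=b^TPf(I-P)b$. Give $B$ the density proportional to
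$$
\det(I+M)^{-(n+1)/2}\exp\Big\{\frac{n\rho_n}2b^TPb-\frac n2\operatorname{tr}(\Lambda M)\Big\}. \tag{S6}
$$
This prior is proper, and it is invariant under rotations of $\mathbb R^q$.

The density of $M$ is proportional to (S6) times $(\det M)^{(q-k-1)/2}$. Write this product as $\exp\{n\Psi_n(M)/2\}$. On compact sets of positive definite matrices, $\Psi_n$ converges uniformly to
$$
\Psi(M)=\gamma\log\det M-\log\det(I+M)+\rho\,b^TPb-\operatorname{tr}(\Lambda M).
$$
By (S4), $M_0$ is a critical point of $\Psi$. We claim that it is the unique maximizer. If $\gamma>1$, then
$$
\Psi=(\gamma-1)\log\det M+\log\det P+\rho\,b^TPb-\operatorname{tr}(\Lambda M).
$$
This is strictly concave in $M$, because $P$ is an operator concave function of $M$. If $\gamma\le1$, then
$$
\Psi=\gamma\log\det P+(1-\gamma)\log\det(I-P)+\rho\,b^TPb-\operatorname{tr}\{\Lambda(I-P)^{-1}\}+\operatorname{tr}\Lambda,
$$
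which is strictly concave in $P$. This proves the claim.

The bound $\Psi_n(M)\le n^{-1}(q-k-1)\log\det M-\operatorname{tr}(\Lambda M)+O(1)$ controls the density near the boundary of the cone and at infinity. Laplace's method now gives $M\to M_0$ in probability.

Consequently, $m^T\Gamma^{-1}m\to1$, the signal spectrum converges to $G$, and $H\to\varepsilon_1$. With probability tending to one, $\ell I\preceq\Gamma\preceq I$. The first two conditions in (3.3) hold because $\|m\|\le1+o_P(1)$. The third holds because $\theta_K^*=D_1Bb$ has a rotation-invariant law and squared norm at most $\kappa D_1^2+o_P(1)$.

*Step 3: the posterior.* Rotating $B$ on the right, and $b$, $M_0$ and $\Lambda$ accordingly, we may assume that $\Lambda=\operatorname{diag}(l_1,\dots,l_k)$. Let $\phi_q$ be the standard normal density on $\mathbb R^q$. The $N(Sm,\Gamma)$ density at $x$ is
$$
\phi_q(x)\,\chi(M,S)\exp\{-\tfrac12\|B^Tx\|^2+S\,b^TB^Tx\}, \tag{S7}
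$$
where $\chi(M,S)=\det(I+M)^{1/2}\exp(-S^2b^TPb/2)$.

The data consist of $n$ such vectors with $S=0$, and the vector $\sqrt{n\rho_n}\,\hat m$ with $S=\sqrt{n\rho_n}$. The prior (S6) cancels the product of their factors $\chi$. Under the posterior, the columns of $B$ are therefore independent, with
$$
B_j\sim N(\rho_nb_jA_j\hat m,\ A_j/n),\qquad A_j=(W+\rho_n\hat m\hat m^T+l_jI)^{-1}. \tag{S8}
$$

*Step 4: the Bayes classifier.* Let $\eta$ be the posterior probability that the new label is $+1$, given $(\hat m,Z)$ and the new predictor. Let $\tilde\eta$ be the value obtained when $\chi(M,S)$ is replaced by $\chi(M_0,S)$ in the density of the new observation.

On the event $|X_1|\le t$, the ratio $\chi(M_0,S)/\chi(M,S)$ is bounded and tends to one in probability. On this event, the replacement thus changes the joint density by $o(1)$ in $L^1$. For positive $f_\pm$ and $\tilde f_\pm$, with sums $f$ and $\tilde f$, we have
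$$
f\,|f_+/f-\tilde f_+/\tilde f|\le|f_+-\tilde f_+|+|f-\tilde f|.
$$
As $t$ is arbitrary, it follows that $\mathrm E|\eta-\tilde\eta|\to0$.

We can compute $\tilde\eta$ exactly. For $U\sim N(u,\varsigma)$,
$$
\mathrm E\exp(-U^2/2+tU)=(1+\varsigma)^{-1/2}\exp\Big\{\frac{-u^2+2tu+t^2\varsigma}{2(1+\varsigma)}\Big\}.
$$
Apply this to $U=B_j^Tx$ under (S8), with $t=Sb_j$ and $\varsigma=\varsigma_j=x^TA_jx/n$. When the label changes from $-1$ to $+1$, $S$ increases by $D_1$, and $S^2$ changes by a constant multiple of $X_1$. Hence the log odds of $\tilde\eta$ equal
$$
D_1\sum_j\frac{\rho_nb_j^2}{1+\varsigma_j}\,X_K^TA_j\hat m+c(\varsigma_1,\dots,\varsigma_k)X_1
$$
for a bounded Lipschitz function $c$.

The matrix $\Gamma-I$ has rank at most $k$, and $\|m\|$ and $\|A_j\|$ are bounded. So $\varsigma_j=\operatorname{tr}(A_j)/n+o_P(1)$, while $X_K^TA_j\hat m=O_P(1)$. We obtain
$$
\eta=\{1+\exp(-D_1v^TX_K-\hat cX_1)\}^{-1}+o_P(1), \tag{S9}
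$$
where $v$ and $\hat c$ depend only on $(\hat m,W)$. By the Sherman–Morrison formula,
$$
v=\sum_j\frac{\rho_nb_j^2\,(W+l_jI)^{-1}\hat m}{\{1+\operatorname{tr}(A_j)/n\}\{1+\rho_n\hat m^T(W+l_jI)^{-1}\hat m\}}. \tag{S10}
$$

By (S9), a rule that depends on the new predictor only through $(X_J,v^TX_K)$ is within $o(1)$ of the Bayes error. By (2.3), the Bayes error is therefore at least $\mathrm E\,\mathcal R(\operatorname{eff}(v))-o(1)$.

The vector $v$ is a nonnegative combination of $V_{1/l_1},\dots,V_{1/l_k}$. Rescale its weights to sum to one, and apply Lemma 1 conditionally on $B$. For $H=\varepsilon_1$, equation (S1) gives $r<\min(1,1/\gamma)$, and the expression for $v^T\Gamma v$ is at least $\nu$. By (S2), $\operatorname{eff}(v)\le\bar e(G)+o_P(1)$. This proves the lemma. ∎

### S4. Proofs of Theorems 1, 2 and 4

Expanding $(1-\gamma rr')^{-1}$, we can write the double integral in (3.1) as
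$$
\sum_{j\ge0}\gamma^j\Big\{\Big(\int r^jh_r(\sigma)\,d\omega\Big)^2+\nu\Big(\int r^j\,d\omega\Big)^2\Big\}.
$$
A measure on a compact interval is determined by its moments. Hence $\int F(\omega,\sigma)\,dG$ is strictly concave in $\omega$ for every $G$.

*Proof of Theorem 1.* For $\gamma>1$, the kernel in (3.1) is continuous on $[0,1/\gamma]^2$. If $\omega$ has mass above $2/\nu$, then $F<0$. We may thus restrict $\omega$ to a weakly compact convex set.

The function $\int F\,dG$ is jointly continuous, concave in $\omega$ and linear in $G$. Such a function on a product of compact convex sets has a saddle point (Sion, 1958), which we call $(\omega^*,G^*)$. Moreover, $\Omega_0$ is weakly dense, and $\bar e$ is continuous. Therefore
$$
e^*=\sup_{\omega\in\Omega_0}\min_\sigma F(\omega,\sigma)=\bar e(G^*)=\inf_{G\text{ admissible}}\bar e(G).
$$
Lemmas 2 and 3 complete the proof. ∎

The next lemma finds the best response to $G_w=w\varepsilon_\ell+(1-w)\varepsilon_1$.

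**Lemma 4.** *Let $\gamma>0$, and let $\xi=\xi_w\in(0,1]$ solve (3.4). Suppose that $r=a\xi/\gamma<\min(1,1/\gamma)$. Then $\int F(\omega,\sigma)\,dG_w$ is maximized by*
$$
\omega_w=\alpha_w\varepsilon_0+\beta_w\varepsilon_r,\qquad\beta_w=(1-\xi)(1-ar)(1-\ell\alpha_w)/\ell,
$$
*and the maximum is $e(w)$.*

*Proof.* Write $h_t=h_t(\ell)=\ell/(1-at)$ and $b_w=1-w+\nu$. By concavity, it suffices to check the first-order condition
$$
wh_t+1-w=\alpha_w(w\ell h_t+b_w)+\beta_w\frac{wh_rh_t+b_w}{1-\gamma rt}\qquad\text{for all }t. \tag{S11}
$$
Equation (3.4) says that $w\ell h_r+b_w=b_w/\xi$. Hence
$$
wh_rh_t+b_w=\frac{h_t}\ell\{w\ell h_r+b_w(1-at)\}=\frac{b_wh_t}{\ell\xi}(1-\gamma rt).
$$
It also gives $\beta_w=w\ell\xi(1-\ell\alpha_w)/b_w$. The last term of (S11) thus equals $w(1-\ell\alpha_w)h_t$. Since $\alpha_wb_w=1-w$, (S11) holds.

The maximum is $\int(wh_t+1-w)\,d\omega_w(t)$. Using $\beta_wh_r=(1-\xi)(1-\ell\alpha_w)$, this simplifies to (3.5). ∎

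*Proof of Theorem 2.* Every maximizer in (3.2) is a best response to $G^*$, so strict concavity gives uniqueness. The hypothesis of Lemma 4 holds because $\gamma>1$. In its notation, put
$$
x(\sigma)=\beta_wh_r(\sigma),\qquad\Xi(x,\sigma)=(1-\alpha_w\sigma-x)^2+\frac{\gamma r^2}{1-\gamma r^2}x^2.
$$
Then $F(\omega_w,\sigma)$ is a constant minus $\Xi(x(\sigma),\sigma)$. The function $\Xi$ is jointly convex, and $x(\cdot)$ is nondecreasing and concave.

Let $y=1-\ell\alpha_w$, so that $x(\ell)=(1-\xi)y$. The parabola $\Xi(\cdot,\ell)$ has its vertex at $(1-\gamma r^2)y=(1-ar\xi)y$. Hence, for $x\ge x(\ell)$,
$$
\Xi(x,\ell)\le\Xi(x(\ell),\ell)\iff x\le(1+\xi-2ar\xi)y. \tag{S12}
$$

*(a)* Take $w=1$. Then $\alpha_w=0$, and $\Xi$ does not depend on its second argument. By (S12), $F(\omega_1,\cdot)$ is minimized at $\ell$ if and only if $\beta_1\le1+\xi-2ar\xi$. This rearranges to
$$
a(1-\xi)(\gamma-a\xi)\le2\ell\xi(\gamma-a^2\xi).
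$$
The difference of the two sides is quadratic in $\xi$, positive at zero and negative at one. So the condition is $\xi_1\ge\xi^*$. For $w=1$, equation (3.4) reads
$$
\rho=\frac{(1-\xi)(\gamma-a^2\xi)}{\ell^2\xi}, \tag{S13}
$$
and the right side decreases in $\xi$. The condition is therefore $\rho\le\rho^*$. When it holds, $(\omega_1,G_1)$ is a saddle point and $e^*=1-\xi_1$. Substituting this in (S13) gives (1.1).

Conversely, suppose that $\omega^*$ has a single atom, at $t$. Then $F(\omega^*,\sigma)$ is a strictly concave function of $h_t(\sigma)$, and it can be minimized only at $\ell$ or $1$. Thus $G^*=G_w$ for some $w$, and $\omega^*=\omega_w$.

For $0<w<1$, the measure $\omega_w$ has two atoms. For $w=0$, we have $\beta_0=0$ and $0<\alpha_0<1$. Then $F(\omega_0,\ell)<F(\omega_0,1)$, so $(\omega_0,G_0)$ is not a saddle point. Hence $w=1$ and $\rho\le\rho^*$.

*(b)* The continuous function $w\mapsto F(\omega_w,\ell)-F(\omega_w,1)$ is negative at zero. As $\rho>\rho^*$, it is positive at one. Let $w\in(0,1)$ be a root, so that $\Xi(x(\ell),\ell)=\Xi(x(1),1)$.

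We claim that $\Xi(x(1),\ell)$ does not exceed this common value. Since $\gamma\ge2a^2$, we have $ar\le1/2$. If $x(1)\le y$, the claim follows from (S12). If $x(1)>y$, then $1-\alpha_w\sigma-x(1)$ is negative and decreasing on $[\ell,1]$, and so $\Xi(x(1),\ell)\le\Xi(x(1),1)$.

The curve $(x(\sigma),\sigma)$ lies in the triangle with vertices $(x(\ell),\ell)$, $(x(1),\ell)$ and $(x(1),1)$. By convexity of $\Xi$, the function $F(\omega_w,\cdot)$ is minimized at both endpoints. Hence $(\omega_w,G_w)$ is a saddle point and $e^*=e(w)$. Finally, $e^*\le\bar e(G_{w'})=e(w')$ for every $w'$. ∎

*Proof of Theorem 4.* As $r\uparrow1$, $F(c\varepsilon_r,\sigma)$ converges to $2c-c^2(1+\nu)/(1-\gamma)$, uniformly on $[\ell,1]$. The maximum over $c$ is $(1-\gamma)\rho/(\rho+\gamma)$. Lemma 2 gives the upper bound.

For the lower bound, let $\sigma_0=(1-\gamma)/(1+\rho)\ge\ell$, and take $G=\varepsilon_\sigma$ with $\sigma_0<\sigma<1-\gamma$. Then (S4) gives
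$$
\Lambda=\frac{\sigma(1+\rho)(\sigma-\sigma_0)}{1-\sigma}>0,
$$
so $G$ is admissible.

Apply Lemma 4 with $w=1$ and with $\ell$ replaced by $\sigma$. On $0<\xi\le\gamma/(1-\sigma)$, the right side of (S13) decreases from infinity to $(1-\gamma)/\sigma-1$. This last value is less than $\rho$ and tends to $\rho$ as $\sigma\downarrow\sigma_0$. Hence (S13) has a root with $r<1$, and this root tends to $\gamma/(1-\sigma_0)$. Therefore
$$
\bar e(\varepsilon_\sigma)\to1-\frac\gamma{1-\sigma_0}=\frac{(1-\gamma)\rho}{\rho+\gamma}.
$$
Lemma 3 completes the proof. ∎

### S5. Proof of Theorem 3

*Part (a).* Take any sequence of models in $\mathcal M$. Apply Lemma 1 as in Section S2, now with the full sample, $J=\emptyset$ and $\tau=1/(2\lambda_2)$.

The left side of (3.6) equals $\tau\{1-n^{-1}\operatorname{tr}(I-Q_\tau)\}$. It increases from zero to infinity in $\tau$, because $\hat\sigma_n=0$. Hence (3.6) has a unique solution $\hat\tau$.

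By (S1), $r(\tau)$ is smallest when $H=\varepsilon_1$. In that case it tends to $1/\gamma>r^*$ as $\tau\to\infty$. Lemma 1 thus gives $\hat\tau=O_P(1)$ and $r(\hat\tau)=r^*+o_P(1)$. Since $\omega^*$ is concentrated at $r^*$, (S3) gives $\operatorname{eff}(\hat\theta)\ge e^*-o_P(1)$. Lemma 1 also shows that $\hat\theta^T\Delta>0$ with probability tending to one.

The error in the estimated midpoint is
$$
\{\bar X-\mathrm E(\bar X\mid Y_1,\dots,Y_n)\}+\frac{n_--n_+}{2n}(\hat\Delta-\Delta),
$$
where $\bar X$ is the overall average. Given the labels, the first term is $N(0,\Sigma/n)$ and is independent of $\hat\theta$. The second term is $o_P(1)$. The intercept error is thus $o_P(\|\hat\theta\|)$, and the classification error is at most $\mathcal R(e^*)+o_P(1)$. Theorem 1 gives the matching lower bound.

*Part (b).* Let $e_1$ be the maximum of $\int F(c\varepsilon_r,\sigma)\,dG^*$ over $c\ge0$ and $0\le r\le1/\gamma$. The unique best response to $G^*$ is $\omega^*$. It is nonzero, and by Theorem 2(a) it is not a single atom. Hence $e_1<e^*$.

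Suppose that, along a subsequence, the maximum error of the classifier is at most $\mathcal R(e^*)+o(1)$. Take admissible measures converging to $G^*$ and signal strengths decreasing to $D_1$. Use the corresponding priors from Section S3, moving through them so slowly with $n$ that the conclusions of that section still hold.

The prior then gives $\mathcal M$ probability tending to one. The signal spectrum converges to $G^*$, $H\to\varepsilon_1$, (S9) holds, and the Bayes error is at least $\mathcal R(e^*)-o(1)$. Generate the sample by (S5). The classifier has vanishing excess error over the Bayes classifier. Below, $c$ and $C$ are positive constants, and inequalities hold with probability tending to one.

*Step 1: $\hat\theta$ is asymptotically parallel to $v$.* By (S10), $v=\varphi(W)\hat m$ for a positive decreasing function $\varphi$. We have $l_j\ge(\gamma-1)\ell$, $\|W\|\le C$ and $c\le\|\hat m\|\le C$. It follows that
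$$
\varphi(\|W\|)\ge c\,\varphi(0),\qquad\varphi(0)\ge c\,b^T\Lambda^{-1}b. \tag{S14}
$$
In the coordinates of (S4), put $z_i=(1-\sigma_i)b_i$. Then $b^Tz=1$ and $z^T\Lambda z\le\gamma+\rho+o(1)$. By the Cauchy–Schwarz inequality, $b^T\Lambda^{-1}b\ge c$. Hence $\|v\|\ge c$. Put $u=v/\|v\|$.

Suppose that $\hat\theta=0$, or that its angle with $u$ is at least $\epsilon$. In a plane containing both vectors, the classifier disagrees with the sign of $u^TX$ on a sector of angle at least $\epsilon$ with vertex at the origin. This holds whatever the intercept is.

Given the parameters and the sample, the projection of $X$ on that plane has density at least $c$ on the unit disc. By (S9), this event contributes at least $c(\epsilon)>0$ times its probability to the excess error, up to $o(1)$. Consequently,
$$
\hat\theta/\|\hat\theta\|=u+o_P(1).
$$

*Step 2: the sample statistics.* Let $\mathbf c$ have entries $1/n_+$ or $-1/n_-$ according to the labels. Then $\mathbf c^T\mathbf S=D_1$ and $\|\mathbf c\|^2-D_1^2/(n\rho_n)=o_P(1/n)$. By (S5), $\hat\Delta=D_1\hat m+o_P(1)$.

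Let $\Pi$ be the projection on the span of the two class indicators. Then $(n-2)\hat\Sigma=Z^T(I-\Pi)Z$. Given $(W,\hat m)$, the law of $Z$ is invariant under rotations on the left. So $\|\Pi Zu\|^2$ has conditional mean at most $2u^TWu$, and $\hat\Sigma u=Wu+o_P(1)$.

With $t=\|\hat\theta\|/(D_1+\|\hat\theta\|)$, we conclude that
$$
\frac{\hat\Delta-\hat\Sigma\hat\theta}{D_1+\|\hat\theta\|}=\psi+o_P(1),\qquad\psi=(1-t)\hat m-tWu.
$$
Condition (2.2) and the Cauchy–Schwarz inequality now give $\sum_j(u_j\psi_j)_-=o_P(1)$, where $x_-=\max(-x,0)$.

*Step 3: the sign condition forces a ridge direction.* The joint law of $(u,\hat m,Wu)$ is rotation invariant. These vectors therefore lie in a uniformly distributed three-dimensional subspace. Represent it as the column space of a $p\times3$ Gaussian matrix. By the uniform law of large numbers,
$$
\sum_j(x_jy_j)_-=\|x\|\,\|y\|\,\frac{\sin\alpha-\alpha\cos\alpha}\pi+o_P(1),
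$$
uniformly over bounded vectors $x$ and $y$ in this subspace, where $\alpha$ is the angle between them. The fraction is $\mathrm E(N_1N_2)_-$ for standard normals with correlation $\cos\alpha$, and it vanishes only at $\alpha=0$.

Thus $\psi=t'u+o_P(1)$ with $t'=\|\psi\|$. Equivalently,
$$
(tW+t'I)u=(1-t)\hat m+o_P(1). \tag{S15}
$$

We check that $t'\ge c$. The kernel of $W$ has dimension $p-n$ and, given $B$, is independent of $\hat m$. So the projection of $\hat m$ on this kernel has norm at least $c$. Projecting (S15) on the kernel gives $1-t\le Ct'+o_P(1)$.

Next, $\hat m^TW\hat m=\hat m^T\Gamma\hat m+o_P(1)\ge c$, and (S14) then gives $\|Wu\|\ge c$. Using (S15) again, we get $t\le Ct'+o_P(1)$. Adding the two bounds shows that $t'\ge c$.

By (S15), $u$ is within $o_P(1)$ of a multiple of $(I+\tau W)^{-1}\hat m$, where $\tau=t/t'\le C$. Lemma 1 is uniform over such $\tau$, so $\operatorname{eff}(\hat\theta)\le e_1+o_P(1)$. The average error of the classifier is then at least $\mathcal R(e_1)-o(1)$. This is a contradiction, since $\mathcal R(e_1)>\mathcal R(e^*)$. ∎

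## References

Bickel, P. J. and E. Levina (2004). Some theory for Fisher's linear discriminant function, 'naive Bayes', and some alternatives when there are many more variables than observations. *Bernoulli 10*, 989–1010.

Cai, T. T. and L. Zhang (2019). High dimensional linear discriminant analysis: optimality, adaptive algorithm and missing data. *Journal of the Royal Statistical Society: Series B 81*, 675–705.

Chernozhukov, V., C. Hansen, and Y. Liao (2017). A lava attack on the recovery of sums of dense and sparse signals. *Annals of Statistics 45*, 39–76.

Devroye, L. and G. Lugosi (2001). *Combinatorial Methods in Density Estimation*. Springer.

Dicker, L. H. (2016). Ridge regression and asymptotic minimax estimation over spheres of growing dimension. *Bernoulli 22*, 1–37.

Dobriban, E. and S. Wager (2018). High-dimensional asymptotics of prediction: ridge regression and classification. *Annals of Statistics 46*, 247–279.

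Friedman, J. H. (1989). Regularized discriminant analysis. *Journal of the American Statistical Association 84*, 165–175.

Hong, S., W. Li, and G. Pan (2026). High-dimensional precision matrix quadratic forms: estimation framework for $p>n$. arXiv:2601.03815.

Kong, W. and G. Valiant (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

Rao, C. R. (1973). *Linear Statistical Inference and Its Applications* (2nd ed.). Wiley.

Raudys, Š. and D. M. Young (2004). Results in statistical discriminant analysis: a review of the former Soviet Union literature. *Journal of Multivariate Analysis 89*, 1–35.

Rubio, F. and X. Mestre (2011). Spectral convergence for a general class of random matrices. *Statistics & Probability Letters 81*, 592–602.

Serdobolskii, V. I. (2008). *Multiparametric Statistics*. Elsevier.

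Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics 8*, 171–176.

Verzelen, N. and E. Arias-Castro (2017). Detection and feature selection in sparse mixture models. *Annals of Statistics 45*, 1920–1950.

Wang, C. and B. Jiang (2018). On the dimension effect of regularized linear discriminant analysis. *Electronic Journal of Statistics 12*, 2709–2742.

Wang, N., S. Ren, and Q. Mai (2025). Linear discriminant analysis with sparse and dense signals. *Statistica Sinica 35*, 343–360.
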